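# One joint fit suffices: leave-one-out conditionals of hidden Markov models without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tower projected covariance measure (tPCM) tests $p$ variables using one fit of the joint predictor law, from which it reads off the law of each predictor given the others. Its theory assumes that these conditionals are accurate. We ask whether a joint fit delivers this accuracy in the method's motivating setting, a hidden Markov model (HMM) with more sites than samples. We consider binary HMMs with a fixed number of states and emission probabilities bounded away from zero and one. We prove that the errors of all $p$ conditionals sum to at most a polylogarithmic multiple of the joint Kullback–Leibler divergence, where the general bound has a factor $p$. The parameters may vary arbitrarily between sites, and no mixing or identifiability is assumed. Maximum likelihood therefore learns the conditionals with average squared error $(\log np)^{O(1)}/n$. For tPCM, this gives asymptotic validity at almost all variables under any polynomial regression rate and a regularity condition that additive fits satisfy. Neither the emission condition nor the averaging can be removed from the estimation result. The proof shows that any finite-state Markov chain, observed with noise, has a posterior covariance of polylogarithmic operator norm.

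## 1 Introduction

### 1.1 From a joint fit to its conditionals

Let $X=(X_1,\dots,X_p)$ be predictors with law $P$, and let $Y$ be a response. The tPCM test of Chakraborty, Zhang and Katsevich (2024) examines all the hypotheses $Y\perp X_j\mid X_{-j}$ using two fits: a regression $\hat m$ of $Y$ on $X$, and an estimate $\hat P$ of $P$. The second fit enters only through the leave-one-out conditionals $\hat P(X_j\mid X_{-j})$, and the Type-I error theorem assumes that these are accurate in $\chi^2$ divergence. What is optimized, however, is a joint likelihood. *Does a good joint fit have good leave-one-out conditionals?*

The motivating application is the genome-wide association study. There $P$ is an HMM with separate parameters at each site (Scheet and Stephens, 2006), and $p$ typically exceeds the sample size $n$. With order $p$ parameters, the best one can expect is $\mathrm{KL}(P\|\hat P)\approx p/n$. The chain rule shares this error among the one-sided conditionals $\hat P(X_j\mid X_{<j})$, leaving about $1/n$ for each.

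Leave-one-out conditionals enjoy no such sharing in general. Let $\hat P$ be uniform on $\{\pm1\}^p$, and let $P$ be $\hat P$ conditioned on $\prod_jX_j=1$. The joint divergence is $\log2$, and so is the divergence of every one of the $p$ conditionals. This $P$ is an HMM with four states. The general bound thus says nothing once $p>n$.

### 1.2 An overview of existing approaches

**Robustness of model-X methods.** Barber, Candès and Samworth (2020) and Berrett et al. (2020) bound error rates in terms of the accuracy of the fitted conditionals. Like the tPCM theory, they take this accuracy as an input. The HMM knockoffs of Sesia, Sabatti and Candès (2019) are exact when the model is known.

**Two-sided inference under mixing.** De Castro, Gassiat and Le Corff (2017) bound the error of plug-in smoothing distributions by the error in the parameters. Their chain is homogeneous, and their constants degrade with its smallest transition probability. Estimating the parameters also requires rank conditions. These assumptions exclude absorbing states, as in the tPCM simulations, and long stretches without recombination.

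**One-sided prediction without mixing.** Sharan et al. (2018) showed that next-symbol prediction needs no mixing. Han, Jiang and Wu (2024) obtained the optimal risk, of order $(\log n)/n$, from one stationary trajectory. Both arguments rest on the chain rule, so they do not extend to conditioning on both sides.

### 1.3 Our contributions

We show that noise in the emissions is enough to restore the sharing of error. Theorem 1 replaces the factor $p$ by a polylogarithmic factor, uniformly over all transition matrices. Theorem 2 deduces that maximum likelihood estimates the conditionals at the parametric rate per site, up to logarithms, even when $p$ is an arbitrary power of $n$. To our knowledge, even consistency was not known for this class. Corollary 1 gives the consequence for tPCM, and Proposition 1 shows which features of these results are unavoidable.

The main technical result is Theorem 3. It says that noisy finite-state chains have no strong posterior correlations, however slowly they mix.

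### 1.4 Paper outline

Section 2 defines the model and reviews tPCM. Section 3 states the statistical results, and Section 4 states the posterior covariance bound. Section 5 discusses limitations. The appendices contain further related work and all proofs.

## 2 Background: HMM predictors and the tPCM test

Fix $K\ge1$ and $\epsilon\in(0,1/4]$. Let $H_0,\dots,H_p$ be a Markov chain on $\{1,\dots,K\}$, with any initial law and any sequence of transition matrices. Given the chain, the predictors $X_j\in\{\pm1\}$ are independent, and the probability that $X_j=1$ is a function of $(j,H_j)$ with values in $[\epsilon,1-\epsilon]$. Let $\mathcal M$ be the resulting class of laws of $X$.

Let $\mathcal M_N\subset\mathcal M$ be the subclass whose initial and transition probabilities are all at least $1/(KN^4)$. We impose this restriction only on the fit. For $N\ge p$ it acts as a tiny pseudo-count and forces no mixing along the sequence.

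Write
$$f_j^P(X_{-j})=\mathbb E_P[X_j\mid X_{-j}],$$
and let $\|\cdot\|_P$ be the $L^2(P)$ norm. Within $\mathcal M$, the $\chi^2$ and KL divergences between two leave-one-out conditionals are comparable to $(f_j^P-f_j^Q)^2$. For $x\in\{\pm1\}^p$, let $x^j$ be $x$ with coordinate $j$ flipped, and put
$$\nabla_jg(x)=x_j\{g(x)-g(x^j)\}/2 .$$
This function does not depend on $x_j$.

The tPCM test splits $2n$ independent observations into halves $D_1$ and $D_2$. On $D_2$ it fits $\hat P$ and an estimate $\hat m$ of $m(X)=\mathbb E[Y\mid X]$. It then sets $\hat m_j=\mathbb E_{\hat P}[\hat m(X)\mid X_{-j}]$ and evaluates
$$R_j=(Y-\hat m_j)(\hat m-\hat m_j)$$
on $D_1$. The $p$-value is $p_j=1-\Phi(\sqrt n\,\bar R_j/\hat\sigma_j)$, where $\bar R_j$ and $\hat\sigma_j^2$ are the empirical mean and variance. If $\hat m$ does not depend on $x_j$, we set $p_j=1$.

## 3 One joint fit gives all the conditionals

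Unless stated otherwise, $C$ depends only on $K$ and $\epsilon$.

### 3.1 Sharing the joint error

**Theorem 1.** *Let $N\ge\max(p,3)$, $P\in\mathcal M$ and $Q\in\mathcal M_N$. Then*
$$\sum_{j=1}^p\|f_j^P-f_j^Q\|_P^2\le(\log N)^C\Big\{\mathrm{KL}(P\|Q)+\frac1N\Big\}.$$

The theorem compares the two observed laws only. Their hidden representations may be unrelated, and $Q$ may come from any fitting algorithm.

### 3.2 Maximum likelihood

Call $\hat P\in\mathcal M_N$ an *approximate maximum likelihood estimate* if its total log-likelihood is within $p$ of the maximum over $\mathcal M_N$.

**Theorem 2.** *Let $n\ge3$ and $N=np$, and draw $n$ independent observations from $P\in\mathcal M$. With probability at least $1-C/N$, every approximate maximum likelihood estimate satisfies*
$$\mathrm{KL}(P\|\hat P)\le\frac{Cp(\log N)^3}{n}\qquad\text{and}\qquad\frac1p\sum_{j=1}^p\|f_j^P-f_j^{\hat P}\|_P^2\le\frac{(\log N)^C}{n}.$$

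An error of order $1/n$ is already unavoidable for independent predictors, so the rate is optimal up to logarithms.

### 3.3 Type-I error of tPCM

Assume, for some constant $M$, that
$$|m|\le M,\qquad|\hat m|\le M,\qquad\mathrm{Var}(Y\mid X)\ge1/M,\qquad\mathbb E[|Y|^3\mid X]\le M.$$
For $\kappa\ge1$, let $\mathcal J$ be the set of null variables with $0<\|\nabla_j\hat m\|_\infty\le\kappa\|\nabla_j\hat m\|_P$. For an additive fit, $\kappa=1$ covers every null variable that the fit uses. If each variable interacts with at most $k$ others, $\kappa=\epsilon^{-k/2}$ does.

**Corollary 1.** *Let $P\in\mathcal M$, and run tPCM with an approximate maximum likelihood estimate $\hat P$. With probability at least $1-C/N$ over $D_2$,*
$$\frac1p\sum_{j\in\mathcal J}\ \sup_{\alpha\in(0,1)}\big|\mathbb P(p_j\le\alpha\mid D_2)-\alpha\big|^2\le\kappa^2(\log N)^C\Big\{\|\hat m-m\|_P^2+\frac1n\Big\},$$
*where $C$ also depends on $M$.*

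Suppose that $p$ is polynomial in $n$, that $\kappa$ is bounded, and that $\|\hat m-m\|_P\le n^{-b}$ for some $b\in(0,1/2]$. Then, apart from at most $pn^{-b+o(1)}$ exceptions, the $p$-values in $\mathcal J$ are within $n^{-b/2}$ of uniform. The exponent $b$ can be arbitrarily small.

### 3.4 What cannot be improved

**Proposition 1.** *Let $\hat f_1,\dots,\hat f_p$ be any estimators based on $n$ observations.*

*(a) If $p\ge n+7$, some four-state HMM with noiseless emissions has $p^{-1}\sum_j\mathbb E\|\hat f_j-f_j^P\|_P^2\ge1/4$.*

*(b) If $p\ge C_0n$ for a universal constant $C_0$, some two-state HMM with $\epsilon=1/4$ has $\mathbb E\|\hat f_1-f_1^P\|_P^2\ge1/32$.*

*(c) For $K\ge4$, the factor $(\log N)^C$ in Theorem 1 cannot be replaced by $o(\log N)$.*

Thus emission noise is necessary, and a guarantee for every conditional is impossible when $p\gg n$.

## 4 The posterior covariance of a noisy Markov chain

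A *noisy chain* consists of a $K$-state Markov chain $H_0,\dots,H_p$, bits $V_j=v_j(H_j)\in\{\pm1\}$, and observations $X_j=V_j\zeta_j$. The $\zeta_j$ are signs with mean $\rho$, independent of each other and of the chain. The transitions and the maps $v_j$ are arbitrary.

**Theorem 3.** *For each $q>0$ there is $C=C(K,\epsilon,q)$ such that, for every noisy chain with $\rho\in[\epsilon,1-\epsilon]$ and every $N\ge\max(p,3)$,*
$$\mathbb P\big(\|\mathrm{Cov}(V\mid X)\|_{\mathrm{op}}>(\log N)^C\big)\le N^{-q}.$$

The proof is an induction on the number of directions of the hidden state that are remembered. Suppose that at most $r$ directions pass between consecutive blocks of sites. While all $r$ survive, a block can be sensitive to its boundary states only by revealing or destroying information about the initial state. Both amounts telescope. Once a direction is lost, we condition on alternate stretches of data and obtain a model in which only $r-1$ directions pass.

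An inequality on the hypercube (Lemma 1) converts information into sensitivity. It is used both inside the induction and to derive Theorem 1.

## 5 Discussion

The joint fit in tPCM was introduced to save computation. For noisy HMMs, we have shown that it also attains a nearly optimal average error for all the conditionals.

There are several limitations. We treat binary predictors and fixed $K$, and we have not tracked the exponent $C$. Baum–Welch need not find an approximate global maximizer, although Theorem 1 applies to whatever fit in $\mathcal M_N$ it returns. Corollary 1 controls an average over variables, and does not give family-wise error control at genome-wide thresholds. Proposition 1(b) shows that accuracy at every site would require further assumptions.

## A Additional related work

**Comparisons of divergences.** Approximate tensorization of entropy bounds a joint divergence by the sum of the leave-one-out divergences (Caputo, Menz and Tetali, 2015). Theorem 1 runs in the opposite direction. Its closest classical analogue is the bound of Jiang and Zhang (2009) on the score error of a one-dimensional Gaussian mixture in terms of Hellinger distance.

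**Posterior correlations.** Pinning and stochastic localization control the expected posterior covariance of an arbitrary law, at a random or suitably chosen amount of side information (Montanari, 2008; Eldan, 2020). Theorem 3 holds at a prescribed noise level and with high probability.

**Borrowed ideas.** Lemma 1 adapts the parabolic frequency method (Agmon and Nirenberg, 1967; Poon, 1996) to the hypercube. Related differential inequalities for the Gaussian heat flow appear in arXiv:2612.27425. Our induction is modeled on width reduction for branching programs by fixing part of the input (Brody and Verbin, 2010; Steinberger, 2013).

## B Proofs

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_{K+1}=0$. Constants depend only on $K$, $\epsilon$ and the constants in the hypotheses. We may assume that $N$ exceeds any such constant.

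A quantity is *polylog* if it is at most $C(\log N)^C$, and *negligible* if it is at most $C\exp(-c\log^2N)$ in absolute value. An event holds *w.o.p.* if its complement has negligible probability. We write $a\preceq b$ if $a\le\text{polylog}\cdot b+\text{negligible}$.

Observations *at level $s$*, denoted $X^s$, have $\rho=e^s$. Levels lie in a fixed compact subset of $(-\infty,0)$. We couple them so that a lower level is a noisier copy of a higher one.

### B.1 Auxiliary lemmas

**Lemma 1.** *Let $V\in\{\pm1\}^p$ and $\theta\in[-1,1]$ have any joint law, with $p\le N$. Put $u(x)=\mathbb E[\theta\mid X^s=x]$, $F(s)=\mathbb Eu^2$ and $\mathcal E(s)=\mathbb E|\nabla u|^2$.*

*(a) We have $|\nabla_ju|\asymp|\mathrm{Cov}(\theta,V_j\mid X^s)|$ and $F'=2\mathcal E$.*

*(b) Let $\Lambda\ge1/\gamma\ge1$, and suppose that $\mathbb P(\|\mathrm{Cov}(V\mid X^s)\|>\Lambda)\le\eta$ for each $s\in[s_0,s_0+\gamma]$. Then, for every $\delta>0$ with $N^2\eta\le\delta\le1/2$,*
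$$\mathcal E(s_0)\le C\Lambda^2\log^2(1/\delta)\,\{F(s_0)+\delta\}.$$

*Proof.* Let $Q$ be the mass function of $X^s$, and put $t_j(x)=Q(x^j)/Q(x)$. Flipping $x_j$ multiplies the likelihood of $V$ by $\varrho_j=(1+\rho^2-2\rho x_jV_j)/(1-\rho^2)$. Hence, for $k\ne j$,
$$t_j=\mathbb E[\varrho_j\mid x],\qquad u(x^j)-u(x)=\frac{\mathrm{Cov}(\theta,\varrho_j\mid x)}{t_j},\qquad t_k(x^j)-t_k(x)=\frac{\mathrm{Cov}(\varrho_j,\varrho_k\mid x)}{t_j}.\tag{1}$$
Since $t_j\asymp1$, this gives the first claim of (a). With $a_k=x_kt_k$, it also shows that the matrix $(\nabla_ja_k)$ has norm at most $C(1+\|\mathrm{Cov}(V\mid x)\|)$.

Both $Q$ and $uQ$ solve $\partial_sg=\sum_kx_k\nabla_kg$, so $\partial_su=\sum_ka_k\nabla_ku$. For any $g(s,x)$, the substitutions $x\mapsto x^k$ give
$$\frac d{ds}\mathbb Eg^2=2\,\mathbb E\Big[g\Big(\partial_sg-\sum_ka_k\nabla_kg\Big)\Big]+2\,\mathbb E|\nabla g|^2.$$
Taking $g=u$ yields $F'=2\mathcal E$. Now take $g=\nabla_ju$, and use the product rule $\nabla_j(ab)=a\nabla_jb+(\nabla_ja)\,b(x^j)$. This gives $\mathcal E'=2(G+R)$, where
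$$G=\sum_{j,k}\mathbb E(\nabla_j\nabla_ku)^2,\qquad R=\sum_{j,k}\mathbb E\big[\nabla_ju\cdot\nabla_ja_k\cdot(\nabla_ku)(x^j)\big].$$
We have $(\nabla_ku)(x^j)=\nabla_ku-2x_j\nabla_j\nabla_ku$. After enlarging $\Lambda$ by a constant factor, it follows that
$$|R|\le\Lambda\big(\mathcal E+2\sqrt{\mathcal EG}+\delta\big).$$

Next, $\mathbb E[\frac12(x_k+a_k)g]=\mathbb E\nabla_kg$ for every $g$. Let $\mathcal Lu=\frac12\sum_k(x_k+a_k)\nabla_ku$. This identity and the product rule give
$$\mathbb E[u\,\mathcal Lu]=\mathcal E,\qquad\mathbb E(\mathcal Lu)^2=\sum_j\mathbb E[\nabla_ju\cdot\nabla_j\mathcal Lu]=G+\tfrac12(\mathcal E+R).$$
Let $\omega,\bar G,\bar R$ denote $\mathcal E,G,R$ divided by $F+\delta$. By Cauchy–Schwarz and by differentiation,
$$\omega^2\le\bar G+\tfrac12(\omega+\bar R),\qquad\omega'=2(\bar G+\bar R-\omega^2).$$

Suppose that $\xi=\Lambda/\sqrt\omega\le1/10$. Then $|\bar R|\le\xi(\bar G+2\omega^2)$ and $\omega\le\xi\omega^2$. Therefore $\bar G\ge(1-2\xi)\omega^2$ and $\bar G+\bar R\ge(1-5\xi)\omega^2$. This gives $(\omega^{-1/2})'\le5\Lambda$.

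Consequently, if $\omega_0=\omega(s_0)\ge400\Lambda^2$, then $\omega\ge\omega_0/4$ on an interval of length $1/(5\Lambda\sqrt{\omega_0})\le\gamma$. On that interval $\log(F+\delta)$, whose derivative is $2\omega$, increases by at least $\sqrt{\omega_0}/(10\Lambda)$. It can increase by at most $\log(2/\delta)$. This proves (b). ∎

A *floored model* is a noisy chain with $p\le N$ whose initial and transition probabilities are at least $N^{-C}$. We allow some sites to be unobserved. For an interval $J=(c,c']$, let $V_J$ and $X_J$ collect its observed sites, and let $\beta_J=(H_c,H_{c'})$. Define
$$M_J(x)_{aa'}=\mathbb P(X_J=x,\,H_{c'}=a'\mid H_c=a),$$
$$S_J=\max_{\beta,\beta'}\big|\mathbb E[V_J\mid X_J,\beta_J=\beta]-\mathbb E[V_J\mid X_J,\beta_J=\beta']\big|^2.$$
An interval $I$ is *tame* at level $s$ if $\max_{J\subset I}S_J$ is polylog w.o.p. at that level. When several intervals or levels are called tame, the constants are uniform over them.

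**Lemma 2.** *In a floored model, the following hold.*

*(a) The entries of $M_J(x)$ agree up to a factor $N^C$. Conditioning on the data at any set of sites gives a floored model in which those sites are unobserved.*

*(b) Each value of $\beta_J$ has probability at least $N^{-C}$, also given $X_J$. Hence an event concerning $J$ that holds w.o.p. does so under every law for $\beta_J$.*

*(c) For adjacent intervals, $S_{J_1\cup J_2}\le S_{J_1}+S_{J_2}$. Hence a union of polylog many consecutive tame intervals is tame.*

*(d) Under every law for $\beta_I$, we have $\|\mathrm{Cov}(V_I\mid X_I)\|\le C\log N\cdot\max_{J\subset I}S_J$.*

*Proof.* Changing the endpoints of a hidden path changes at most two transitions and one emission. This proves the first claim of (a), and (b) follows. Conditioning on data reweights each transition by a likelihood whose values agree up to $N^C$, which proves the rest of (a).

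Given $X_J$ and any information from outside $J$, the mean of $V_J$ is a convex combination of the vectors in the definition of $S_J$. This gives (c).

For (d), let $w(J)=\max_\beta\|\mathrm{Cov}(V_J\mid X_J,\beta_J=\beta)\|$, which vanishes for single sites. The two halves of $J$ are independent given the data and the states at the ends and the midpoint. The law of total covariance gives
$$w(J)\le\max\{w(J_1),w(J_2)\}+S_{J_1}+S_{J_2}.$$
Iterate, and add $S_I$ for the randomness of $\beta_I$. ∎

### B.2 Proof of the result in Section 4

A floored model has *gaps of rank $r$* if its observed sites lie in blocks $I_b=(c_b,d_b]$, $b=1,\dots,k$, with the following properties. First, $c_1=0$, $d_b\le c_{b+1}$ and $d_k=p$. Second, for each $b<k$, the transition matrix $\Gamma_b$ from site $d_b$ to site $c_{b+1}$ has negligible $\sigma_{r+1}(\Gamma_b)$.

A *unit* is a block together with the following gap. It is tame whenever its block is. A *run* is a union of consecutive units. For a run $J$, put
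$$\nu_J(s)=\sum_x(\sigma_1\cdots\sigma_r)^{1/r}\big(M_J(x)\big)=K\,\mathbb E(\sigma_1\cdots\sigma_r)^{1/r}(\Pi^s).$$
Here $\Pi^s$ is the matrix of the posterior law of $\beta_J$ given $X_J^s$, when the left state is uniform. We have $\nu_J\le K$. Also $\nu_{J_1\cup J_2}\le\nu_{J_1}\nu_{J_2}$, because $\sigma_1\cdots\sigma_r$ is submultiplicative.

**Lemma 3.** *Suppose that the gaps have rank $r$ and that the blocks are tame at all levels in $[s,s+\gamma]$, where $1/\gamma$ is polylog. Then every run $J$ with $\nu_J(s)\ge1/4$ is tame at level $s$.*

*Proof.* Number the blocks of $J$ from $1$. Give its left state $U$ the uniform law, which is harmless by Lemma 2(b), and let $e$ be the indicator vector of $U$. Write $A_b=H_{d_b}$ and $W_b=H_{c_{b+1}}$. Let $\mathcal F_b$ be generated by the data in blocks $1,\dots,b$, and let $\Pi_b$ be the matrix of the law of $(U,W_b)$ given $\mathcal F_b$.

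**Step 1: The rank survives with constant probability.** Let $\sigma_*=(8K^2)^{-K}$. Let $\tau$ be the first block $b$ of $J$ with $\sigma_r(\Pi_b)<\sigma_*$, or $\infty$ if there is none. Splitting the sum that defines $\nu_J$ at $\tau$ gives
$$\nu_J\le K\,\mathbb P(\tau=\infty)+K^2\sigma_*^{1/r}.$$
Hence $\mathbb P(\tau=\infty)\ge1/(8K)$.

On $\{\tau>b\}$ there is an $\mathcal F_b$-measurable matrix $D_b$, with $\|D_b\|\le2/\sigma_*$, such that
$$\Gamma_b=\Gamma_bD_b\Pi_b+\text{negligible}.\tag{2}$$
To see this, write $\Pi_b=\Pi_b^-\Gamma_b$, where $\Pi_b^-$ is the law of $(U,A_b)$ given $\mathcal F_b$. Let $\Gamma'$ be a best rank-$r$ approximation of $\Gamma_b$. Then $\sigma_r(\Pi_b^-\Gamma')\ge\sigma_*/2$, so $\Pi_b^-\Gamma'$ has the same row space as $\Gamma'$. Take $D_b$ to be its pseudoinverse.

In particular, on $\{\tau>b\}$,
$$\Gamma_b(a,w)\le C\,\mathbb P(W_b=w\mid\mathcal F_b)+\text{negligible}\qquad\text{for all }a,w.\tag{3}$$

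**Step 2: The sensitivity of one block.** For $b\ge2$, define
$$\bar V=V_{I_b}-\mathbb E[V_{I_b}\mid\mathcal F_b],\qquad Z_b=\big|\mathbb E[\bar V\mid\mathcal F_b,A_{b-1},W_b]\big|^2,$$
$$\phi=\mathbb E[e\mid\mathcal F_{b-1},A_{b-1}],\qquad\phi'=\mathbb E[e\mid\mathcal F_b,W_b].$$
The information about $U$ that is revealed, and that is lost, is measured by
$$\iota_b=\mathbb E\Big[\big|\mathbb E[e\mid\mathcal F_b]-\mathbb E[e\mid\mathcal F_{b-1}]\big|^2\,\Big|\,\mathcal F_{b-1}\Big],\qquad\lambda_b=\mathbb E\big[|\phi-\phi'|^2\mid\mathcal F_{b-1}\big].$$
Note that $Z_b\le S_{I_b}\le4N$. We claim that, on $\{\tau>b-1\}$,
$$\mathbb E[Z_b\mathbf 1\{\tau>b\}\mid\mathcal F_{b-1}]\preceq\iota_b+\lambda_b.\tag{4}$$

For the rest of this step, condition on $\mathcal F_{b-1}$ and abbreviate $X=X_{I_b}$, $A=A_{b-1}$, $W=W_b$. By Lemma 2(b,d), the posterior covariance of the block is polylog w.o.p. This holds at each level in $[s,s+\gamma]$, and also given $W$.

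Lemma 1, applied to the centered coordinates of $e$, gives
$$\mathbb E\big|\mathbb E[e\bar V^\top\mid X]\big|^2\preceq\iota_b.\tag{5}$$
Given $A$, the state $U$ is independent of $(\bar V,X,W)$. So $\phi'=\mathbb E[\phi\mid X,W]$ and $\mathrm{Cov}(e,\bar V\mid X,W)=\mathrm{Cov}(\phi,\bar V\mid X,W)$. By Cauchy–Schwarz,
$$\mathbb E\big|\mathrm{Cov}(e,\bar V\mid X,W)\big|^2\preceq\lambda_b.\tag{6}$$

Let $g(W)=\mathbb E[\bar V\mid X,W]$. Since
$$\mathbb E[eg^\top\mid X]=\mathbb E[e\bar V^\top\mid X]-\mathbb E[\mathrm{Cov}(e,\bar V\mid X,W)\mid X],$$
(5) and (6) give $\mathbb E|\mathbb E[eg^\top\mid X]|^2\preceq\iota_b+\lambda_b$.

For each site $j$, consider the row vector $\mathsf g_j=(\mathbb P(W=w\mid X)\,g_j(w))_w$. It is a bounded linear combination of the rows of $\Gamma_b$. On $\{\tau>b\}$, (2) therefore gives
$$\mathbb E[g_j^2\mid X]=\mathsf g_jg_j=\mathsf g_jD_b\,\mathbb E[eg_j\mid X]+\text{negligible}.$$
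As $|\mathsf g_j|^2\le\mathbb E[g_j^2\mid X]$, we obtain $\mathbb E[g_j^2\mid X]\le C|\mathbb E[eg_j\mid X]|^2+\text{negligible}$. Combining this with (6) and the identity $\mathbb E[e\bar V^\top\mid X,W]=\mathrm{Cov}(e,\bar V\mid X,W)+\phi'g^\top$ yields
$$\mathbb E\Big[\big|\mathbb E[e\bar V^\top\mid X,W]\big|^2\,\mathbf 1\{\tau>b\}\Big]\preceq\iota_b+\lambda_b.\tag{7}$$

It remains to pass from $U$ to $A$. Let $y_a$ be row $a$ of $\Gamma_{b-1}D_{b-1}$, so that $|y_a|\le C$. Let $k_a(X,W)$ be the likelihood ratio of the law of $(X,W)$ given $A=a$ to its marginal law. Use (2) at $b-1$, with Lemma 2(a) to control the relative error. Up to negligible terms,
$$k_a=y_a\phi',\qquad k_a\,\mathbb E[\bar V^\top\mid X,A=a,W]=y_a\,\mathbb E[e\bar V^\top\mid X,W].$$
So (7) bounds the contribution of $\{k_A\ge1/4\}$ to (4).

Given $A=a$, a likelihood ratio such as $k_a$ is at least $1/2$ with probability at least $1/2$. Any variable $k$ with this property satisfies
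$$\mathbb P(k<1/4)\le128\,\mathbb E(k-t)^2$$
for every constant $t$, as one sees by treating $t\ge3/8$ and $t<3/8$ separately. Taking $t=y_a\phi(a)$ gives $\mathbb P(k_A<1/4)\le C\lambda_b+\text{negligible}$. Since $Z_b\le S_{I_b}$ is polylog w.o.p., (4) follows.

**Step 3: Telescoping.** Orthogonality of martingale increments gives $\sum_b\mathbb E\iota_b\le1$. For a site $t$, let $\psi_t$ be the mean of $e$ given $H_t$ and the data up to $t$. By the Markov property,
$$\psi_t=\mathbb E[e\mid X_J,H_t,H_{t+1},\dots],$$
so $\psi_t$ is a reverse martingale. We have $\phi=\psi_{d_{b-1}}$ and $\phi'=\psi_{c_{b+1}}$, and each site lies in at most two of the intervals $(d_{b-1},c_{b+1}]$. Hence $\sum_b\mathbb E\lambda_b\le2$. The numbers
$$\delta_b=\mathbb E[\iota_b+\lambda_b]+\mathbb P(\tau\in\{b-1,b\})$$
therefore sum to at most $5$.

**Step 4: From means to tails.** Let $b\ge3$. By (4) and the bound $Z_b\le S_{I_b}$, we have $\mathbb E[Z_b\mathbf 1\{\tau>b-2\}]\preceq\delta_b$. By Step 1, there is therefore a fixed value $x^*$ of the data in blocks $1,\dots,b-2$ for which $\tau>b-2$ and $\mathbb E[Z_b\mid x^*]\preceq\delta_b$. Define
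$$\mu_b=\mathbb E[V_{I_b}\mid x^*,X_{I_{b-1}},X_{I_b}],\qquad Z_b^*=\big|\mathbb E[V_{I_b}\mid X_{I_b},A_{b-1},W_b]-\mu_b\big|^2.$$
We use these same functions whatever the actual earlier data are.

Then $Z_b^*\le S_{I_b}$, and $Z_b^*$ depends only on the process from $W_{b-2}$ to $W_b$. By (3) for the history $x^*$, we have $\mathbb E[Z_b^*\mid A_{b-2}=a]\preceq\delta_b$ for every $a$. The same bound thus holds given the entire process up to $W_{b-3}$, where $W_0=U$.

Truncate the $Z_b^*$ at a polylog bound $\Lambda$ that they satisfy w.o.p., and split the indices modulo $3$. In each class, successive conditioning and the inequality $e^y\le1+2y$ on $[0,1]$ bound the exponential moment of the sum divided by $\Lambda$ by $\exp(\text{polylog})$. Hence $\sum_bZ_b^*$ is polylog w.o.p.

**Step 5: Conclusion.** Let $J'\subset J$ be a run. Sum over its blocks other than the first two. The Markov property and Jensen's inequality give
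$$\sum_b\big|\mathbb E[V_{I_b}\mid X_{J'},\beta_{J'}]-\mu_b\big|^2\le\mathbb E\Big[\sum_bZ_b^*\,\Big|\,X_{J'},\beta_{J'}\Big].$$
Since $\sum_bZ_b^*\le4N$ always, the right side is polylog w.o.p. By Lemma 2(b), this holds for all values of $\beta_{J'}$ at once. The $\mu_b$ do not depend on $\beta_{J'}$, and the two omitted blocks are tame. So $S_{J'}$ is polylog w.o.p.

Every subinterval of $J$ is a run together with at most two partial units. Lemma 2(c) and a union bound finish the proof. ∎

**Lemma 4.** *Suppose that the gaps have rank $r$ and that the blocks are tame on $[s_0,s_0+\gamma]$, with $1/\gamma$ polylog. Then every run $J$ with $\nu_J(s_0)\ge1/2$ is tame on $[s_0,s_0+\gamma']$, with $1/\gamma'$ polylog.*

*Proof.* The matrix $\Pi^s$ is a martingale in $s$. Applying Lemma 1(a) to the indicators of the values of $\beta_J$ gives
$$\frac d{ds}\mathbb E|\Pi^s-\Pi^{s_0}|^2\le C\,\mathbb ES_J.$$
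By Lemma 3, the right side is polylog as long as $\nu_J(s)\ge1/4$ and $s\le s_0+\gamma/2$.

The function $(\sigma_1\cdots\sigma_r)^{1/r}$ is uniformly continuous on the probability simplex. So $\nu_J$ can fall from $1/2$ to $1/4$ only after $\mathbb E|\Pi^s-\Pi^{s_0}|^2$ reaches a positive constant. This takes time at least $1/\text{polylog}$, and until then Lemma 3 applies. ∎

**Lemma 5.** *Under the hypotheses of Lemma 4 on the gaps and blocks, the whole interval $(0,p]$ is tame at level $s_0$.*

*Proof.* We use induction on $r$. If $r=1$, then $\sigma_1(\Pi^s)\ge1/K$, so every run has $\nu_J\ge1$. Apply Lemma 3 to the union of all units, and add the last block.

Let $r\ge2$. Working from the left, cut the units into minimal runs with $\nu_J(s_0)<1/2$, leaving a possible remainder with $\nu_J(s_0)\ge1/2$. Group each $\lceil\log^2N\rceil$ consecutive minimal runs into a *stretch*. Whatever is left, including the last block, forms the final stretch. A minimal run with its last unit removed is empty or satisfies Lemma 4. By Lemma 2(c), all stretches are therefore tame on $[s_0,s_0+\gamma']$.

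For each stretch but the last, $\nu(s_0)$ is negligible by submultiplicativity. Hence its matrix $\Pi^{s_0}$ has negligible $\sigma_r$ w.o.p.

Now condition on the level-$s_0$ data in the even stretches. This gives a floored model, with the odd stretches as blocks and the even stretches as gaps. An unobserved stretch at either end is attached to the neighboring block. The blocks remain tame by Lemma 2(b).

The transition matrix across a gap is its matrix $\Pi^{s_0}$, multiplied on both sides by diagonal matrices of norm at most $N^C$. So, w.o.p. over the conditioning data, the new model has gaps of rank $r-1$. By induction it is tame at level $s_0$.

Exchange the roles of odd and even stretches and repeat. For every interval $J$, the quantity $S_J$ is at most the sum of its counterparts in the two conditional models. ∎

**Proof of Theorem 3.** A floored model has gaps of rank $K$ when each site is its own block, and single sites are tame at every level. Lemmas 5 and 2(d) give the result for floored models.

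For a general chain, mix the initial law and each transition with the uniform law, using weight $N^{-q-3}$. The joint law changes by at most $2N^{-q-2}$ in total variation. Outside an event of probability $O(N^{-q-1})$, the two posteriors are then within $1/N$ in total variation. Their covariance matrices then differ by $O(1)$ in operator norm. ∎

### B.3 Proofs of the results in Section 3

Every $P\in\mathcal M$ is the observed law of a noisy chain with $2K$ states and $\rho=1-\epsilon$. Indeed, draw $V_j$ with $\mathbb E[V_j\mid H_j]=\mathbb E[X_j\mid H_j]/\rho$, and append it to the state. Both values of $V_j$ have conditional probability at least $\epsilon/2$, so laws in $\mathcal M_N$ give floored models.

In Theorems 1 and 2 we may assume that $P\in\mathcal M_N$. To justify this, mix the initial law and transitions with the uniform law, using weight $N^{-4}$. This changes $P$ by at most $2pN^{-4}$ in total variation. It changes $\mathrm{KL}(P\|Q)$ and $\sum_j\|f_j^P-f_j^Q\|_P^2$ by at most $Cp$ times that amount, since all point probabilities are at least $\epsilon^p$. In Theorem 2, it changes the law of the sample by at most $2N^{-3}$.

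For $P,Q\in\mathcal M_N$, let $P_J,Q_J$ be the marginals on an interval $J$. Put $\ell_J=\log(P_J/Q_J)$ and $\ell=\ell_{(0,p]}$. By Lemma 2(a), we can choose $L=C\log N\ge4\log N$ such that the law of $X_J$ given all earlier sites is within a factor $e^{L/2}$ of its marginal, under both $P$ and $Q$, and
$$|\ell_{J_1\cup J_2}-\ell_{J_1}-\ell_{J_2}|\le L\ \text{ for adjacent }J_1,J_2,\qquad|\ell_{\{j\}}|\le L.\tag{8}$$
We will use
$$\mathrm{KL}(P\|Q)=\mathbb E_P[\ell+e^{-\ell}-1]\ \ge\ h^2:=\mathbb E_P(1-e^{-\ell/2})^2.$$

**Proof of Theorem 1.** Let $\Delta=\sum_j(f_j^P-f_j^Q)^2$. By the first identity in (1),
$$\Delta\asymp|\nabla\ell|^2\asymp\big|\mathbb E_P[V\mid X]-\mathbb E_Q[V\mid X]\big|^2.$$

*The region $|\ell|\le1$.* The mixture $\mu=(P+Q)/2$ comes from a noisy chain with $4K$ states. Let $\theta=\pm1$ be the component label, so that $u=\tanh(\ell/2)$ and $\mathbb E_\mu u^2\le h^2$. Theorem 3 verifies the hypothesis of Lemma 1(b) with $\gamma=\epsilon/2$ and $\delta=1/N$. Since $|\nabla\ell|\le C|\nabla u|$ when $|\ell|\le1$,
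$$\mathbb E_P[\Delta;\,|\ell|\le1]\le(\log N)^C(h^2+1/N).$$

*The region $|\ell|>1$.* We claim that, with $P$-probability at least $1-N^{-2}$,
$$\Delta\le(\log N)^C(1+\ell_+).\tag{9}$$
This suffices, because $\Delta\le4p$ always, and $1+\ell_+\le C(\ell+e^{-\ell}-1)$ when $|\ell|>1$.

Fix an interval $J$ and boundary values $\beta,\beta'$. Let $P_\beta$ and $Q_{\beta'}$ be the two models on $J$ conditioned on these values. For each integer $i$ with $|i|\le C\log N$, the mixture $\mu_i\propto2^iP_\beta+Q_{\beta'}$ is a noisy chain with $4K$ states, and $P_J\le N^C\mu_i$. Apply Theorem 3 with large $q$ and take a union bound over $J,\beta,\beta',i$. With $P$-probability at least $1-N^{-3}$, all these mixtures have polylog posterior covariance at the observed $X_J$.

If $|\ell_J|\le4L$, Lemma 2(a) shows that some such $i$ gives both components posterior probability at least $1/3$. The squared distance between their posterior means is then at most $9/2$ times the norm of the covariance. This holds for all $\beta,\beta'$. By convexity, the sites of such a $J$ contribute a polylog amount to $\Delta$.

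Moreover, $P(\ell_J<-L)\le e^{-L}$. So, after enlarging $L$ if necessary, $\ell_J\ge-L$ for all $J$ with probability at least $1-N^{-3}$. Working from the left, cut $(0,p]$ into minimal intervals with $\ell_J\ge2L$ and a possible remainder. By (8), every piece has $|\ell_J|\le4L$. If there are $k$ pieces, then
$$\ell\ge2L(k-1)-L-(k-1)L=(k-2)L.$$
Thus $k\le2+\ell_+/L$, which proves (9). ∎

**Proof of Theorem 2.** For each interval $I$, there is a net $\mathcal N_I\subset\mathcal M_N$ with $\log|\mathcal N_I|\le C|I|\log N$ that approximates every $\log Q_I$ uniformly within $1/n$. To obtain it, discretize the logarithms of the $O(|I|)$ parameters of $Q_I$.

Let $Q$ approximate $\hat P$ in $\mathcal N_{(0,p]}$, and write $P_n$ for the empirical mean. Then $nP_n\ell\le p+1$, and it suffices to bound $\mathrm{KL}(P\|Q)$. Each bound below holds simultaneously over the relevant nets and intervals with probability at least $1-1/N$.

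Since $\mathbb E_Pe^{-\ell/2}=1-h^2/2$, Markov's inequality and a union bound give
$$nh^2\le nP_n\ell+Cp\log N\le C'p\log N.\tag{10}$$

Bisect $(0,p]$ repeatedly, obtaining $O(\log N)$ generations of disjoint intervals. Let $k_g$ count the intervals $I$ of generation $g$ with $\ell_I>3L$. Under $Q$, each of these events has probability at most $e^{-2L}$ given the earlier sites. Hence
$$\mathbb E_Pe^{k_g-\ell}=\mathbb E_Qe^{k_g}\le(1+2e^{-2L})^p\le e^{1/n}.$$
Markov's inequality and a union bound now give $nP_nk_g\le Cp\log N$.

For each $I$, apply the multiplicative Chernoff bound to the events $\{\log(P_I/Q_I')>3L+1\}$, with $Q'\in\mathcal N_I$. This gives
$$P(\ell_I>4L)\le2P_n(\ell_I>3L)+C|I|(\log N)/n.$$
Summing over all generations,
$$\sum_IP(\ell_I>4L)\le Cp(\log N)^2/n.\tag{11}$$

On $\{\ell>4L\}$, start at the root and keep bisecting any interval with $\ell_I>4L$. If $k\ge1$ intervals are split, (8) gives $\ell\le4L(k+1)+Lk\le9Lk$. On $\{\ell\le4L\}$, we have $\ell+e^{-\ell}-1\le CL(1-e^{-\ell/2})^2$. Therefore
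$$\mathrm{KL}(P\|Q)\le CLh^2+9L\sum_IP(\ell_I>4L).$$
The first claim follows from (10) and (11), and the second from Theorem 1. ∎

**Proof of Corollary 1.** Condition on $D_2$ and fix $j\in\mathcal J$. Let $\mu$ and $\sigma^2$ be the mean and variance of $R_j$, and let $\beta=\mathbb E|R_j-\mu|^3/\sigma^3$. We have
$$\hat m-\hat m_j=\nabla_j\hat m\cdot(X_j-f_j^{\hat P}),\qquad|X_j-f_j^{\hat P}|\ge2\epsilon.$$
Hence $\sigma\ge c\|\nabla_j\hat m\|_P$ and $\beta\le C\kappa$.

Under the null, $m$ does not depend on $x_j$. So $\|\hat m_j-m\|_P\le\epsilon^{-1/2}\|\hat m-m\|_P$, and
$$\frac{|\mu|}\sigma=\frac{\big|\mathbb E[(m-\hat m_j)\,\nabla_j\hat m\,(f_j^P-f_j^{\hat P})]\big|}{\sigma}\le C\kappa\,\|\hat m-m\|_P\,\|f_j^P-f_j^{\hat P}\|_P.$$

By Bentkus and Götze (1996), the Kolmogorov distance between $\sqrt n(\bar R_j-\mu)/\hat\sigma_j$ and $N(0,1)$ is at most $C\beta/\sqrt n$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ for independent centered variables. Together with Chebyshev's inequality, it gives $\mathbb P(\hat\sigma_j<\sigma/2)\le C\beta/\sqrt n$.

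The Kolmogorov distance of $p_j$ from uniform is thus at most $C(\kappa/\sqrt n+\sqrt n|\mu|/\sigma)$. Square, sum over $j$, and apply Theorem 2. ∎

**Proof of Proposition 1.** We may assume that $|\hat f_j|\le1$. For a fresh observation $X$,
$$\mathbb E(\hat f_j-f_j^P)^2\ge\mathbb E(f_j^P)^2-2\,\mathbb E[X_j\hat f_j].$$

(a) Choose a nonempty set $S$ of sites uniformly, and let $P(x)=2^{-p}(1+\prod_{j\in S}x_j)$. This is an HMM whose state records the current bit and the running product. Averaging over $S$ gives $\mathbb E(f_j^P)^2\ge1/2$. The averaged law of $n+1$ observations has $\chi^2$ divergence $(2^{n+1}-1)/(2^p-1)\le2^{-6}$ from the uniform law. Under the uniform law, $X_j\hat f_j$ has mean zero. Hence $\mathbb E[X_j\hat f_j]\le1/8$.

(b) Let the hidden state be a uniform sign $H$ that is constant along the sequence. Put $\mathbb E[X_1\mid H]=H/2$ and $\mathbb E[X_k\mid H]=Hz_k/\sqrt p$ for $k\ge2$, where the $z_k$ are independent uniform signs. Projecting $X_1$ on $\sum_{k\ge2}z_kX_k$ gives $\mathbb E(f_1^P)^2\ge1/16$ for $p\ge4$.

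Give the estimator the hidden states of the training observations. The $z_k$ then remain independent under the posterior, with means
$$\bar z_k=\tanh\Big(\mathrm{artanh}(p^{-1/2})\sum_{i\le n}H^{(i)}X_k^{(i)}\Big).$$
For $p\ge n$, these satisfy $\mathbb E\bar z_k^2\le Cn/p$. Given $H$, the fresh vector $X_{-1}$ has independent coordinates with means $H\bar z_k/\sqrt p$. Pinsker's inequality gives $\mathbb E[X_1\hat f_1]=\frac12\mathbb E[H\hat f_1]\le C\sqrt{n/p}$. This is at most $1/64$ when $p/n$ is large enough.

(c) Let $\vartheta=1-2\epsilon$, $p=N$ and $k=\lfloor\log N/(2\log(1/\vartheta))\rfloor$. Take $Q$ uniform and $P(x)=2^{-p}(1+\vartheta^kx_1\cdots x_k)$, which is a four-state parity model observed with noise. The left side of Theorem 1 equals $k\vartheta^{2k}$, whereas $\mathrm{KL}(P\|Q)+1/N\le2\vartheta^{2k}$. The factor must therefore be at least $k/2$. ∎
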